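# The induced regions of quasiconcave bilevel problems with isolated second level local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the second level decision maker of a bilevel problem optimizes only locally, the first level feasible region, or induced region, consists of the second level local solutions. We ask which sets arise in this way when the common constraints define a bounded polyhedron, the second level objective is continuous and quasiconcave, and all its local solutions are isolated.

Three necessary conditions are known. The local solutions are extreme points of the second level feasible set, they depend lower semicontinuously on the first level variables, and the global solutions exist and have a closed graph. We prove that there is no other restriction: on any bounded polyhedron, any nested pair of sets with these properties consists of exactly the global and the local solutions of a jointly concave Lipschitz objective. Closed induced regions are produced by piecewise linear objectives. For single-valued responses, we also determine when a smooth concave objective exists.

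**Keywords:** Bilevel programming, quasiconcave function, induced region, local optimality, inverse maximum theorem

**AMS Classification:** 90C26, 90C31, 52B11

## 1 Introduction

In a bilevel problem, a first decision maker chooses $x\in\mathbb R^{n_1}$ and a second one replies with $y\in\mathbb R^{n_2}$:

$$\begin{aligned}\text{Minimize}\quad & f_1(x,y),\quad\text{where } y \text{ solves}\\ \text{Minimize}\quad & f_2(x,y)\\ \text{subject to:}\quad &(x,y)\in S.\end{aligned}\tag{1}$$

In the quasiconcave bilevel programming (QCBP) problem, $f_1$ and $f_2$ are continuous and quasiconcave, and $S\subset\mathbb R^n$, $n=n_1+n_2$, is a non-empty bounded polyhedron. Write $z=(x,y)$, $\pi(z)=x$ and $S_1=\pi(S)$. For $x\in S_1$ the second level problem is

$$\text{Minimize } f_2(x,y)\quad\text{subject to: } y\in S(x)=\{y:(x,y)\in S\}.\tag{2}$$

Let $\operatorname{Loc}f_2$ and $\operatorname{Glob}f_2$ be the sets of pairs $(x,y)$ in which $y$ is, respectively, a local and a global solution to (2).

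Calvete and Galé [4] showed that if (2) always has a unique global solution, then $\operatorname{Glob}f_2$ is a connected union of faces of $S$ and an extreme point of $S$ solves (1); see also [6]. In [5] they dropped uniqueness. Building on Falk and Liu [8], they took the isolated local solutions to (2) as the induced region IR. Their regularity condition makes every local solution isolated, so that $\mathrm{IR}=\operatorname{Loc}f_2$.

These works derive properties of the induced region from $f_2$. Our purpose is to answer the converse question: *given $S$, which of its subsets are induced regions?* For objectives whose local solutions are all isolated, Theorem 10 describes all possible pairs $(\operatorname{Loc}f_2,\operatorname{Glob}f_2)$. It also shows that each pair comes from an objective which is concave in $(x,y)$, with no added variables or constraints.

Section 2 gives an example and discusses related work. Section 3 contains the necessary conditions and some tools, and section 4 proves the main result. Section 5 treats closed induced regions and smooth objectives, and section 6 concludes.

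## 2 What can the induced region look like?

Consider the concave second level problem

$$\text{Minimize } -(y-3x+1)^2\quad\text{subject to: } 0\le x\le1,\ 0\le y\le 1.\tag{3}$$

The point $y=0$ is a local solution exactly when $x>1/3$, and $y=1$ exactly when $x<2/3$. Hence

$$\operatorname{Loc}f_2=\big((\tfrac13,1]\times\{0\}\big)\cup\big([0,\tfrac23)\times\{1\}\big).$$

At each local solution one constraint on $y$ is active, with a positive multiplier. So the linear independence (LI) and strong second-order sufficient (SSOS) conditions required in [5] hold. Yet IR is not closed, not connected and not a union of faces. Lemmas 6–8 of [5] therefore need further hypotheses, since a limit of local solutions need not be a local solution. We shall not use those lemmas.

Jiang, He, Hong and Zhang [11] study such terminating branches. They show that the number of local solutions is constant under stronger assumptions, which include strict complementarity at every Karush-Kuhn-Tucker point.

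Inverse results have mostly concerned global solutions. Komiya [13] proved a converse of Berge's maximum theorem, and Cotrina and Fierro [7] review and extend this line of work. Bolte, Lê, Pauwels and Vaiter [3] characterize the value functions of polynomial bilevel problems. For local solutions, the closest result we know is due to Kalantari [12]. He constructs a differentiable concave function having prescribed vertices of a single polytope as strong local minima.

A parameter brings a new difficulty. A degenerate extreme point of $S(x)$ splits into several when $x$ moves, and the prescribed set may retain different ones on arbitrarily interlaced open sets. The objective must follow this pattern, remain jointly concave, and create no other local solution.

## 3 Basic concepts and stability results

Write $S=\{z:s_j(z)\ge0,\ j=1,\dots,m\}$, where $s_j(x,y)=\alpha_j(x)-B_jy$ and $\alpha_j$ is affine. Put $s_J=\sum_{j\in J}s_j$ and

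$$E=\{(x,y)\in S: y\text{ is an extreme point of }S(x)\}.$$

The part of a set $X$ lying above $U\subset S_1$ is $X|_U=X\cap\pi^{-1}(U)$. Subsets of $S$ and $S_1$ carry the relative topology, and ri denotes relative interior. Distances use the $\ell_1$ norm $\|\cdot\|$, with $\operatorname{dist}(\cdot,\emptyset)=1$. The Euclidean norm is $|\cdot|$.

Hoffman's bound [10] states that for each matrix $A$ there is a constant $C$ such that $\operatorname{dist}(y,\{y':Ay'\le e\})\le C\|(Ay-e)^+\|$ whenever this set is non-empty. Thus $S(x)$ is Lipschitz in $x\in S_1$. By Berge's theorem [1], $\operatorname{Glob}f_2$ is then closed for every continuous $f_2$.

**Definition 1.** *A pair $(L,M)$ of subsets of $S$ is compatible if*

*(C1) $M\subset L\subset E$;*

*(C2) $M$ is closed and $\pi(M)=S_1$;*

*(C3) $\pi(L\cap O)$ is open in $S_1$ for every open set $O$.*

Condition (C3) says that $L$ is the graph of a lower semicontinuous set-valued map. The next proposition combines Lemma 4 of [5] with the persistence of strict local minimizers (see Robinson [14]).

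**Proposition 2.** *Let $f_2$ be continuous on $S$ and quasiconcave in $y$. If all local solutions to (2) are isolated for every $x$, then $(\operatorname{Loc}f_2,\operatorname{Glob}f_2)$ is compatible.*

*Proof.* Condition (C2) follows from compactness and Berge's theorem. Let $(\bar x,\bar y)\in\operatorname{Loc}f_2$. Points of $S(\bar x)$ near $\bar y$ with the same value would also be local solutions. So $\bar y$ is the unique minimizer on $S(\bar x)\cap N$ for some closed ball $N$ centred at $\bar y$. By quasiconcavity it is an extreme point, which gives (C1).

If $x^k\to\bar x$, the sets $S(x^k)$ contain points tending to $\bar y$. Hence minimizers of $f_2(x^k,\cdot)$ on $S(x^k)\cap N$ exist for large $k$ and tend to $\bar y$. They are eventually interior to $N$, and so are local solutions. This proves (C3). □

Two elementary facts will be used repeatedly.

*Minimum rule.* If $z\in\operatorname{Loc}(\min_i u_i)$ and $u_i$ attains the minimum at $z$, then $z\in\operatorname{Loc}u_i$.

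*Smooth minorants.* For every continuous $\rho\ge0$ on $S_1$ there is a non-negative $\varphi\in C^\infty(\mathbb R^{n_1})$ which, on $S_1$, satisfies $\varphi\le\rho$ and has the same zeros as $\rho$. We write $\varphi\prec\rho$. This is Whitney's construction: one adds countably many bump functions with small coefficients. In particular, every closed subset of $S_1$ is the zero set in $S_1$ of a smooth non-negative function.

Adding a function of $x$ to $f_2$ does not change the solutions to (2). This suggests the following variant of the class of differences of convex functions [9].

**Definition 3.** *$\mathcal D$ is the set of functions $u(x,y)=\hat u(x,y)+q(x)$ on $S$, where $\hat u$ is concave, $q$ is convex, and both are Lipschitz.*

**Lemma 4.** *The class $\mathcal D$ contains the smooth functions of $x$. It is closed under sums, positive multiples and finite minima. If $u\in\mathcal D$ and $\psi\in C^\infty(\mathbb R^{n_1})$, then $\psi(x)^2(1-e^{-u})\in\mathcal D$.*

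*Proof.* A smooth function of $x$ becomes concave on $S_1$ after subtracting a large multiple of $|x|^2$. Sums and multiples are clear, and

$$\min(\hat u+q,\hat u'+q')=\min(\hat u-q',\hat u'-q)+q+q'.$$

The second derivative of $\Theta(x,t)=\psi(x)^2(1-e^{-t})$ in the direction $(v,w)$ is

$$(1-e^{-t})\,v^T\nabla^2(\psi^2)v+4e^{-t}(\nabla\psi\cdot v)^2-e^{-t}(\psi w-2\nabla\psi\cdot v)^2.\tag{4}$$

On the compact convex set $S_1\times u(S)$ this is at most $2K|v|^2$ for some $K\ge 0$. So $\Theta-K|x|^2$ is concave there, and equals the minimum of its tangent planes $a\cdot x+\beta t+\gamma$. Their coefficients are bounded, with $0\le\beta\le\bar\beta$. Therefore

$$\Theta(x,u)-K|x|^2-\bar\beta q=\min\{a\cdot x+\beta\hat u-(\bar\beta-\beta)q+\gamma\}$$

is concave and Lipschitz. □

## 4 Construction of a second level objective with prescribed solutions

Fix a compatible pair $(L,M)$. We first construct a non-negative function whose zero set is $M$ and whose local solutions all lie in $L$. We then turn the remaining points of $L$ into local solutions.

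For a non-empty face $F$ of $S$, let $I(F)$ be the set of constraints active on all of $F$. Put

$$\operatorname{st}F=\{z\in S:s_j(z)>0\text{ for } j\notin I(F)\},\qquad T_F=\{d:B_jd\le0\text{ for } j\in I(F)\}.$$

The set $\operatorname{st}F$ is open, and is the union of $\operatorname{ri}G$ over the faces $G\supset F$. A function $u$ is called *$F$-monotone* if $u(x,y)\le u(x,y')$ whenever $y,y'\in S(x)$ and $y'-y\in T_F$. If $G\supset F$, then $T_G\supset T_F$, so $G$-monotone functions are $F$-monotone.

Let $\mathcal F$ be the set of faces whose relative interior meets $L$, and let $F\in\mathcal F$. By (C1) the rows $B_j$, $j\in I(F)$, have rank $n_2$. Hence $\pi$ is injective on $F$, and

$$P_F(x)=\{y:s_j(x,y)\ge0\text{ for } j\in I(F)\}\supset S(x)$$

is a pointed polyhedron with recession cone $T_F$. Define

$$W_F=\{(x,y):x\in S_1,\ y\text{ is an extreme point of }P_F(x)\},$$

$$V_F=S_1\setminus\pi(W_F\setminus\operatorname{st}F),\qquad U_F=V_F\cap\pi(L\cap\operatorname{st}F).$$

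The set $W_F$ is a finite union of compact sets, one for each basis. Its subset $W_F\setminus\operatorname{st}F$, where $s_j\le0$ for some $j\notin I(F)$, is also compact. So $V_F$ is open, and $U_F$ is open by (C3). The following properties come directly from the definitions.

**(P1)** $E\cap\operatorname{st}F\subset W_F$. If $x\in V_F$ and $y$ lies in a bounded face of $P_F(x)$, then $(x,y)\in\operatorname{st}F$.

**(P2)** If $(x,y)\in F$, then $P_F(x)=y+T_F$. So $(x,y)$ is the only point of $W_F$ above $x$. By (P1), it belongs to $L$ if $x\in U_F$.

**(P3)** If $z\in L\cap\operatorname{ri}F$, then $\pi(z)\in U_F$.

The first lemma gives a function which vanishes at all the extreme points into which a point of $\operatorname{ri}F$ splits. An arbitrarily small perturbation can then choose among them.

**Lemma 5.** *For $F\in\mathcal F$ there exist $\delta>0$ and a concave, piecewise linear, $F$-monotone function $b_F\ge0$ on $S$ with the following properties.*

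*(i) If $x\in V_F\cup\pi(F)$, the zero set of $b_F(x,\cdot)$ is the union of the bounded faces of $P_F(x)$.*

*(ii) Let $H\in\mathcal D$ be $F$-monotone, with Lipschitz constant less than $\delta$. If $x\in V_F$ and $z=(x,y)\in\operatorname{Loc}(b_F+H)$, then $b_F(z)=0$ and $z\in\operatorname{Loc}H$.*

*Proof.* Call $J\subset I(F)$ *bounding* if no $d\in T_F\setminus\{0\}$ satisfies $B_jd=0$ for all $j\in J$. The set $I(F)$ is bounding. Define

$$g_J(x,y)=s_J(x,y)-\min_{y'\in S(x)}s_J(x,y'),\qquad b_F=\min_{J\text{ bounding}}g_J.$$

The subtracted value function is convex and piecewise linear. So $b_F$ is concave, piecewise linear, non-negative and $F$-monotone.

(i) Here all bounded faces of $P_F(x)$ lie in $S(x)$, by (P1) and (P2). For bounding $J$, the function $s_J(x,\cdot)$ increases strictly along every non-zero direction of $T_F$. Its minimizers on $P_F(x)$ thus form a bounded face, which is the zero set of $g_J(x,\cdot)$. Conversely, the constraints of $P_F(x)$ active on a bounded face form a bounding set $J$, and $g_J$ vanishes on that face.

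(ii) Hoffman's bound gives $\delta>0$ such that, for all $J$ and all $(x,y)\in S$,

$$g_J(x,y)\ge\delta\operatorname{dist}\big(y,\{y'\in S(x):g_J(x,y')=0\}\big).$$

Suppose $b_F(z)=g_J(z)>0$. Moving $y$ towards the nearest zero of $g_J(x,\cdot)$ decreases $b_F$ at rate at least $\delta$, and so decreases $b_F+H$. This is impossible, so $b_F(z)=0$.

The smallest face $Q$ of $P_F(x)$ containing $y$ is therefore bounded. By (P1), $S(x)$ and $P_F(x)$ coincide near $y$. Their cone of feasible directions at $y$ is generated by finitely many directions parallel to $Q$, together with one direction into each face $Q'\supset Q$ of dimension $\dim Q+1$. If $Q'$ is unbounded, we take a non-zero recession direction of $Q'$. This is allowed because such a direction is not parallel to the bounded face $Q$.

Each generator $d$ thus points into a bounded face or belongs to $T_F$. In both cases $H(x,y+td)\ge H(x,y)$ for small $t>0$. In the first case this follows from (i) and the local optimality of $z$, and in the second from monotonicity. The set $\{y'\in S(x):H(x,y')\ge H(x,y)\}$ is convex, so it is a neighborhood of $y$ in $S(x)$. □

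**Definition 6.** *A function $u\in\mathcal D$ is admissible over $U\subset S_1$ if $u\ge0$ on $S$, $(\operatorname{Loc}u)|_U\subset L$ and $\{u=0\}|_U\subset M$.*

**Lemma 7.** *Let $U,U_1,\dots,U_k\subset S_1$ be open, with $U\subset\bigcup_iU_i$, and let $u_i$ be admissible over $U_i$. Let $Z$ be closed in $S|_U$. Suppose $Z$ is the union of relatively open subsets $Z_i$ such that $\pi(Z_i)\subset U_i$ and $u_i=0$ on $Z_i$.*

*Then there is a function $H$, admissible over $U$, which vanishes on $Z$ and above $S_1\setminus U$. It is $F$-monotone if all the $u_i$ are.*

*Proof.* If $U=\emptyset$, take $H=0$. Otherwise, shrink the open covers $\{U\cap U_i\}$ of $U$ and $\{Z_i\}$ of $Z$ to relatively closed covers $\{Y_i'\}$ and $\{Z_i'\}$. Since $S$ is compact, $Y_i=Y_i'\cup\pi(Z_i')$ is closed in $U$. It is also contained in $U_i$.

Take a smooth $p_i\ge0$ with zero set $Y_i\cup(S_1\setminus U)$. The continuous function

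$$\rho(x)=\min_i\big\{p_i(x)+\operatorname{dist}\big(x,S_1\setminus(U\cap U_i)\big)\big\}$$

is positive exactly on $U$. Choose $\psi\prec\sqrt\rho$ and put

$$H=\min_i\big\{\psi(x)^2(1-e^{-u_i})+p_i(x)\big\}.\tag{5}$$

By Lemma 4, $H\in\mathcal D$. It is non-negative, inherits monotonicity, and vanishes on each $Z_i'$ and above $S_1\setminus U$.

Let $z=(x,y)\in S|_U$. Some $p_i$ vanishes at $x$, so $H(z)<\psi(x)^2\le\rho(x)$. Any index $i$ attaining the minimum in (5) thus has $p_i(x)<\rho(x)$, which forces $x\in U_i$. If $z\in\operatorname{Loc}H$, the minimum rule gives $z\in\operatorname{Loc}u_i$, so $z\in L$. If $H(z)=0$, then $u_i(z)=0$, so $z\in M$. □

**Lemma 8.** *For each $F\in\mathcal F$ there is an $F$-monotone function $u_F$, admissible over $U_F$, which vanishes on $(M\cap\operatorname{st}F)|_{U_F}$. It has the form*

$$u_F=b_F+H_F+h_F(x),$$

*where $H_F\in\mathcal D$ is non-negative and vanishes above $\pi(F)$.*

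*Proof.* We use descending induction on $\dim F$. Put

$$U=U_F\setminus\pi(F),\qquad Z=(M\cap\operatorname{st}F)|_U.$$

The set $U$ is open. By (P1), $Z=(M\cap W_F)|_U$, so $Z$ is closed in $S|_U$.

Every point of $(L\cap\operatorname{st}F)|_U$ lies in $\operatorname{ri}G$ for some $G\in\mathcal F$ with $G\supsetneq F$. By (P3), the corresponding sets $U_G$ cover $U$, and the relatively open sets $(Z\cap\operatorname{st}G)|_{U_G}$ cover $Z$. In particular $U=\emptyset$ when $F$ is maximal in $\mathcal F$, which starts the induction.

Apply Lemma 7 to the functions $u_G$. Let $H_F$ be a positive multiple of the resulting function, with Lipschitz constant less than $\delta$. Let $h_F\ge0$ be smooth with zero set $\pi(M\cap W_F)$.

Then $u_F\in\mathcal D$ is non-negative and $F$-monotone. A point of $(M\cap\operatorname{st}F)|_{U_F}$ belongs to $M\cap W_F$, so $b_F$ and $h_F$ vanish there. It lies in $Z$ or above $\pi(F)$, so $H_F$ vanishes there too.

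It remains to check admissibility. Let $x\in U_F$ and $z=(x,y)\in\operatorname{Loc}u_F$; note that every zero of $u_F$ belongs to $\operatorname{Loc}u_F$. Lemma 5 gives $b_F(z)=0$ and $z\in\operatorname{Loc}H_F$.

- If $x\in U$, then $z\in L$, because $H_F$ is admissible over $U$. If also $u_F(z)=0$, then $H_F(z)=0$, so $z\in M$.
- If $x\in\pi(F)$, then by Lemma 5(i) and (P2), $z$ is the only point of $W_F$ above $x$, and $z\in L$. If also $u_F(z)=0$, then $h_F(x)=0$, so $z\in M$. □

**Lemma 9.** *Let $u$ be admissible over $S_1$ with zero set $M$, and let $F\in\mathcal F$. There is a function $u'$ with the same two properties such that $\operatorname{Loc}u'$ contains both $L\cap\operatorname{ri}F$ and $(\operatorname{Loc}u)\setminus\operatorname{st}F$.*

*Proof.* Extend the concave and convex parts of $u$ to Lipschitz concave and convex functions on the whole space. Let $\ell$ be a Lipschitz constant of the extended $u$. Choose an affine map $r:\mathbb R^{n_1}\to\mathbb R^n$ with $r(\pi(z))=z$ for $z\in F$. Then $u(r(x))$ belongs to $\mathcal D$. Put

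$$D=b_F+H_F+\operatorname{dist}(x,\pi(F)).$$

This function is non-negative and vanishes on $F$.

By Lemma 5(i) and (P2), the piecewise linear function $b_F+\operatorname{dist}(x,\pi(F))$ vanishes only on $F$, where $\|z-r(x)\|$ also vanishes. Compare these two functions at the vertices of a triangulation of $S$ on whose simplices both are affine. This gives $\kappa>0$ such that $\kappa D(z)\ge(\ell+1)\|z-r(x)\|$ on $S$.

Choose $\varphi\prec\rho/2$, where

$$\rho(x)=\min\big\{\operatorname{dist}(x,S_1\setminus U_F),\ \operatorname{dist}(r(x),S\setminus\operatorname{st}F),\ \max\{u(r(x)),0\}\big\}.$$

Define $R=u(r(x))+\kappa D-\varphi(x)$ and $u'=\min(u,R)\in\mathcal D$. Then

$$R(z)\ge u(z)+\|z-r(x)\|-\varphi(x).\tag{6}$$

If $\varphi(x)=0$, then $u'(x,\cdot)=u(x,\cdot)$ by (6). If $\varphi(x)>0$, then $x\in U_F$, and $R(x,\cdot)$ is positive and differs from $\kappa u_F(x,\cdot)$ by a constant. By the minimum rule, $u'$ is admissible over $S_1$, and its zero set is $M$.

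If $z\notin\operatorname{st}F$ and $\varphi(x)>0$, then $\|z-r(x)\|\ge\rho(x)>\varphi(x)$. So $u'=u$ near $z$, by (6). Hence no local solution outside $\operatorname{st}F$ is lost.

Finally, let $z\in L\cap\operatorname{ri}F$. If $z\in M$, it is a zero of $u'\ge0$, so $z\in\operatorname{Loc}u'$. Otherwise $r(x)=z$ and $u(z)>0$, so $\rho(x)>0$ by (P3). Then $R(z)=u(z)-\varphi(x)<u(z)$, and $u'=R$ near $z$. Since $D(z)=0$, the point $y$ minimizes $R(x,\cdot)$, and again $z\in\operatorname{Loc}u'$. □

We can now prove the main result.

**Theorem 10.** *Let $S$ be a non-empty bounded polyhedron and let $L,M\subset S$. The following are equivalent.*

*(a) $L=\operatorname{Loc}f_2$ and $M=\operatorname{Glob}f_2$ for some continuous $f_2$, quasiconcave in $y$, such that all local solutions to (2) are isolated for every $x$.*

*(b) The same holds for some $f_2$ which is Lipschitz and jointly concave on $S$.*

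*(c) The pair $(L,M)$ is compatible.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Proposition 2.

Assume (c). Apply Lemma 7 to the functions $u_F$, $F\in\mathcal F$, with $U=S_1$, $Z=M$ and $Z_F=(M\cap\operatorname{st}F)|_{U_F}$. Its covering hypotheses hold by (C1), (C2) and (P3). We obtain a function admissible over $S_1$ with zero set $M$.

Now apply Lemma 9 once to each $F\in\mathcal F$, in order of non-decreasing dimension. A face $G$ treated before $F$ does not contain $F$, so $\operatorname{ri}G\cap\operatorname{st}F=\emptyset$. The points of $L\cap\operatorname{ri}G$ therefore remain local solutions.

The final function $u=\hat u+q$ satisfies $\operatorname{Loc}u=L$. It is non-negative and its zero set $M$ projects onto $S_1$, so $\operatorname{Glob}u=M$. Take $f_2=\hat u$. Its local solutions are isolated because $S(x)$ has finitely many extreme points. □

**Remark 11.** Suppose that LI holds at every point of $L$. Then for $F\in\mathcal F$ we have $|I(F)|=n_2$, the only bounding set is $I(F)$, and $V_F=\pi(\operatorname{ri}F)$. So $u_F=s_{I(F)}+h_F$ above $U_F$.

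At a point of $M\cap\operatorname{ri}F$, only the term of $F$ vanishes in the last application of (5), and Lemma 9 does not alter $u(x,\cdot)$ near that point. Near any other point of $L\cap\operatorname{ri}F$, the final $u(x,\cdot)$ equals $R(x,\cdot)$. In both cases $f_2(x,\cdot)$ is locally a smooth function of $s_{I(F)}$ with positive derivative. All $n_2$ multipliers are then positive, and SSOS holds.

Thus the regularity condition of [5], read for each fixed $x$, adds only LI to (C1)–(C3). We do not claim that $f_2$ is jointly differentiable.

## 5 Closed induced regions and smooth objectives

The description of IR as a union of faces in [5] is valid precisely when IR is closed. In that case there is an explicit objective.

**Theorem 12.** *Let $L\subset E$ satisfy (C3) and $\pi(L)=S_1$. Then $L$ is closed if and only if it is a union of faces of $S$. If so, $L=\operatorname{Loc}f_2=\operatorname{Glob}f_2$ for a concave piecewise linear $f_2$.*

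*Proof.* The family $\mathcal F$ and the sets $U_F$ depend only on $L$. By (P2) and (P3), $L\cap\operatorname{ri}F=(\operatorname{ri}F)|_{U_F}$ is open in the connected set $\operatorname{ri}F$. If $L$ is closed, it therefore contains every $F\in\mathcal F$, and is the union of these faces. The converse is clear.

Let $L$ be closed, and let $\Lambda$ be a common Lipschitz constant for the inverses of $\pi$ on the faces in $\mathcal F$. We claim that

$$\operatorname{dist}(z',L|_{\{x\}})\le\Lambda\|x-x'\|\qquad\text{for } z'=(x',y')\in L,\ x\in S_1.\tag{7}$$

Take the largest $t\in[0,1]$ such that some $z_t\in L$ above $x'+t(x-x')$ satisfies $\|z_t-z'\|\le\Lambda t\|x-x'\|$. If $t<1$, (C3) gives points of $L$ close to $z_t$ for slightly larger parameters. They lie in faces of $\mathcal F$ containing $z_t$, so they satisfy the corresponding inequality. This contradiction proves (7).

Put $d_F(x)=\operatorname{dist}(x,\pi(F))$ and, for $K>0$,

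$$u=\min_{F\in\mathcal F}\{s_{I(F)}+Kd_F\},\qquad f_2=u-K\sum_{F\in\mathcal F}d_F.$$

Then $f_2$ is concave and piecewise linear. Since $u\ge0$ has zero set $L$, we get $\operatorname{Glob}f_2=L$.

Let $z=(x,y)\in\operatorname{Loc}u$, and let $F$ attain the minimum at $z$. By the minimum rule, $y$ minimizes the affine function $s_{I(F)}(x,\cdot)$ on $S(x)$. If $d_F(x)=0$, this gives $z\in F\subset L$.

Suppose $d=d_F(x)>0$. The constants $C_i$ below do not depend on $z$ or $K$. Since $S(\cdot)$ is Lipschitz, $s_{I(F)}(z)\le C_1d$. Hoffman's bound gives $\operatorname{dist}(z,F)\le C_2d$. By (7), some point of $L$ above $x$ is within $C_3d$ of $z$. If $G\in\mathcal F$ contains that point, then

$$Kd\le u(z)\le s_{I(G)}(z)\le C_4d.$$

This is impossible when $K>C_4$. □

**Corollary 13.** *Consider QCBP problems with $\dim S_1=k\ge1$ whose second level local solutions are all isolated. Up to homeomorphism, their closed induced regions are exactly the non-empty finite simplicial complexes whose maximal simplices all have dimension $k$.*

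*Proof.* If $F$ is a maximal face of a closed induced region $L$, then $\operatorname{ri}F$ is open in $L$. By (C3) and the injectivity of $\pi$ on $F$, we have $\dim F=k$.

Conversely, take the barycentric subdivision of such a complex. Label each vertex $v$ by the dimension $i(v)$ of the simplex whose barycentre it is. Choose affinely independent $e_0,\dots,e_k\in\mathbb R^k$ and put

$$S=\Big\{(x,y):y\ge0,\ \sum_vy_v=1,\ x=\sum_vy_ve_{i(v)}\Big\}.$$

The subdivision is naturally a union $L$ of faces of the simplex $S$. Each of its maximal simplices projects bijectively onto $S_1$. So $L\subset E$, (C3) holds, and Theorem 12 applies. □

We finally turn to single-valued responses. By Theorem 12, every continuous map whose graph lies in $E$ is the response of a concave objective with no other local solution. These graphs are the tight subdivisions induced by $\pi$ in the theory of fiber polytopes [2], where linear objectives give the coherent ones. Smooth concave objectives give an intermediate class.

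**Theorem 14.** *Let $\Gamma\subset S$ be the graph of a map $\sigma:S_1\to\mathbb R^{n_2}$. The following are equivalent.*

*(a) $\Gamma=\operatorname{Glob}f_2$ for some $f_2$ which is $C^1$ near $S$ and concave in $y$ on each $S(x)$.*

*(b) For each $\bar x\in S_1$ there is $c\in\mathbb R^{n_2}$ such that $\sigma(x)$ minimizes $c\cdot y$ on $S(x)$ for all $x$ near $\bar x$, and is the unique minimizer when $x=\bar x$.*

*(c) $\Gamma=\operatorname{Glob}f_2=\operatorname{Loc}f_2$ for some $C^\infty$ function $f_2$ which is jointly concave on $S$.*

*Proof.* Clearly (c) implies (a). Under either (a) or (b), uniqueness gives $\Gamma\subset E$, and Berge's theorem shows that $\sigma$ is continuous. So $\Gamma$ is a union of faces, by Theorem 12. Note that for $(x,y)\in\operatorname{ri}G$, the cone of feasible directions of $S(x)$ at $y$ is $T_G$.

Assume (a), and put $\bar z=(\bar x,\sigma(\bar x))$ and $c=\nabla_yf_2(\bar z)$. For $y\in S(\bar x)$ with $y\neq\sigma(\bar x)$, concavity gives

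$$c\cdot(y-\sigma(\bar x))\ge f_2(\bar x,y)-f_2(\bar z)>0.$$

For $x$ near $\bar x$, the point $(x,\sigma(x))$ lies in $\operatorname{ri}G$ for a face $G\subset\Gamma$ containing $\bar z$. For $d\in T_G$, optimality gives $\nabla_yf_2\cdot d\ge0$ on all of $\operatorname{ri}G$. By continuity $c\cdot d\ge0$. So $\sigma(x)$ minimizes $c\cdot y$, and (b) holds.

Assume (b). For each non-empty face $F\subset\Gamma$, take the vector $c_F$ given by (b) at one point of $\pi(\operatorname{ri}F)$. Then $c_F\cdot d>0$ on $T_F\setminus\{0\}$. Also $c_F\cdot d\ge0$ on $T_G$ whenever $F\subset G\subset\Gamma$, because $\operatorname{ri}G$ comes arbitrarily close to every point of $F$. Hence $\sigma(x)$ minimizes $c_F\cdot y$ for all $x$ in the open set $O_F=\pi(\Gamma\cap\operatorname{st}F)$, and does so uniquely for $x\in\pi(\operatorname{ri}F)$.

Choose a smooth $\psi_F$ with zero set $S_1\setminus O_F$, and put

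$$f_2(x,y)=\sum_{F\subset\Gamma}\psi_F(x)^2\big(1-e^{-c_F\cdot y}\big)-K|x|^2.$$

By (4), $f_2$ is concave on $S$ for large $K$. Along the segment from any other $y\in S(x)$ to $\sigma(x)$, no term increases. The term with $(x,\sigma(x))\in\operatorname{ri}F$ decreases strictly. This proves (c). □

**Example 15.** The linear, smooth concave and concave classes already differ for $n_1=1$ and $n_2=2$. In coordinates $(x,y_1,y_2)$, let $S$ be a pyramid with apex at the origin.

First take the square base with vertices $(\pm1,\pm1,1)$, and let $\sigma(x)=(x,|x|)$. Condition (b) holds with $c=(1,2)$, $(0,1)$ and $(-1,2)$ for $\bar x<0$, $\bar x=0$ and $\bar x>0$, respectively. A linear objective with unique response $\sigma$ would need both $c_1>0$ and $c_1<0$. So $\sigma$ comes from a smooth concave objective, but from no linear one.

Now add the base vertices $(\pm2,0,1)$. Let $\Gamma$ be the edge path through

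$$(-2,0,1),\quad(-1,-1,1),\quad(0,0,0),\quad(1,1,1),\quad(2,0,1).$$

Theorem 12 applies to $\Gamma$. Suppose (b) held at $\bar x=0$. Comparing $\sigma(x)=(x,|x|)$ with $(0,|x|/2)\in S(x)$ for small $x$ of each sign gives $\pm c_1+c_2/2\le0$, so $c_2\le0$. But $(0,1)\in S(0)$, so uniqueness requires $c_2>0$. Thus $\Gamma$ comes from a piecewise linear concave objective, but from no $C^1$ concave one. In particular, $f_2$ cannot be required to be $C^1$ in Theorem 10(b).

## 6 Conclusions

We have characterized the local and global second level solution sets of QCBP problems on a bounded polyhedron, when all the local solutions are isolated. Conditions (C1)–(C3) are the only restrictions, and replacing quasiconcavity in $y$ by joint concavity adds none. Any further property of the induced region needed by an enumerative algorithm must therefore follow from these three conditions or from additional assumptions.

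Smoothness together with concavity is such an assumption, and Theorem 14 describes its effect for single-valued responses. Its effect when (2) has several local solutions remains open.
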